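\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{\arabic*)}}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Nb}{\mathbb N}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Hm}{\mathcal H}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dist}{\operatorname{dist}}

\title{Unique calibration of nonlinear baths\\ from equilibrium correlation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In microrheology a complex fluid is often modeled by hidden Brownian particles which interact with a trapped tracer through periodic potentials. The model is calibrated to the equilibrium correlation function of the tracer, which records only its linear response. We prove that these data nevertheless determine the nonlinear bath. If the potentials are arbitrary trigonometric polynomials, the correlation functions for infinitely many trap stiffnesses determine the number of hidden particles, their friction coefficients and all potentials, up to the evident symmetries. There are no exceptional baths, and finitely many stiffnesses suffice when the number of particles and the degrees are bounded. For the stochastic Prandtl--Tomlinson model we also treat a single correlation function. With given frictions, the calibration problem has a unique global solution for every stiffness and almost every true parameter. In a stiff trap, a bath with distinct periods is recovered with Lipschitz stability, together with its frictions and its number of particles.
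\end{abstract}

\section{Introduction}

Many stochastic differential equations (SDEs) in physics contain variables that cannot be measured. Their coefficients are calibrated to a statistic of the visible variables, and the fitted model is then used to predict other experiments. This is justified only if the chosen statistic determines the model.

We study this question for the nonlinear bath models of microrheology. A tracer is held in a harmonic trap of stiffness $\kappa$ and interacts with $K$ hidden particles through periodic potentials. For cosine potentials this is the stochastic Prandtl--Tomlinson (SPT) model, which has been used for both equilibrium and driven experiments \cite{JainTwo,JainMicro,MBBK}; see \cite{Champagnac} for a recent related model. Bartsch, Denk and Volkwein \cite{BDV} developed an adjoint calculus for SDE-constrained calibration and applied it to the SPT model with $K=1$ and $K=2$. For a trap at rest their problem reads
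\begin{equation}\label{P}
\min_u\ J(u)=\tfrac12\|C_\kappa(\cdot\,;u)-c^{\mathsf d}\|_{L^2(0,T)}^2+\tfrac12|C_\kappa(T;u)-c^{\mathsf d}(T)|^2 .
\end{equation}
Here $u$ collects the amplitudes and periods of the potentials, $C_\kappa$ is the normalized equilibrium correlation function of the tracer, and $c^{\mathsf d}$ is the measured one.

Whether a perfect fit in \eqref{P} has found the right bath is not addressed in \cite{BDV}, and there is reason for doubt. By the fluctuation-dissipation theorem, $C_\kappa$ is equivalent to the \emph{linear} response of the tracer, whereas the bath is meant to explain its \emph{nonlinear} response. Three lines of work bear on the question.
\begin{itemize}
\item A harmonic bath can be eliminated in favor of a memory kernel \cite{Zwanzig}. The correlation function determines the kernel but not the bath, since particles with equal relaxation times can be merged. For nonlinear baths the kernel has been found to depend on $\kappa$ \cite{Daldrop,MBBK}. This detects the nonlinearity, but does not say how much of it can be reconstructed.
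\item Coarse-grained response theory \cite{Basu,MBSK} expresses the second-order response by the linear response of path probabilities. It needs more than a covariance as input and does not identify the hidden variables.
\item Identifiability of partially observed processes has been established through closed moment equations \cite{Browning}, for injective observations \cite{Hasan}, for a signal in unknown additive noise \cite{Gassiat}, and for a set observed along a known process, using correlations of all orders \cite{Gross}. In our problem the moment equations do not close, the hidden dimension is unknown, and only the covariance of one scalar is available.
\end{itemize}
We know of no earlier uniqueness theorem for \eqref{P}.

Our main result, Theorem~\ref{Th:Main}, classifies the baths with given correlation functions. The potentials may be any trigonometric polynomials, with unknown degrees and periods, and the number of particles is unknown. Two such baths have the same $C_\kappa$ for infinitely many $\kappa$ only if they differ by a relabeling, by shifts of the hidden coordinates, and by one global reflection. Thus the linear response, measured in different traps, determines the entire nonlinear response up to that reflection. Theorems~\ref{Th:Generic} and \ref{Th:Stiff} then give global uniqueness and stability for the SPT model from a single correlation function.

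The proof has three steps. First, we show that in a stiff trap the relaxation spectrum has a band near every multiple $j\kappa$. We call these bands \emph{overtones}. They reveal the spectral measure of a pencil of Schr\"odinger operators on the hidden variables. Second, this measure is a convolution with one factor per particle, and we prove that the factorization is unique. Third, each factor determines its particle.

Some of the tools are adapted from elsewhere. The overtones are computed by the Feshbach reduction \cite{Feshbach}, and the resulting operators have the form known from Kubo's theory of line shapes \cite{Kubo}. The factorization combines the principle of a single big jump for heavy tails \cite{Foss} with a choice of P\'olya peaks. That asymptotics of this kind act as a derivation is familiar from \'Ecalle's alien calculus; see also \cite{Borinsky}. For the reduction to finitely many experiments, compare \cite{Sontag}.

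Section~\ref{Sec:Not} collects classical facts, and Section~\ref{Sec:State} introduces the model. The three theorems are stated in Section~\ref{Sec:Cal}. We compute the overtones in Section~\ref{Sec:Over} and prove the main theorem in Section~\ref{Sec:Uni}. Section~\ref{Sec:SPT} treats the SPT model with a single stiffness.

\section{Notation and preliminaries}\label{Sec:Not}

The \emph{transform} of a signed measure or distribution $\sigma$ carried by a half-line is $\int e^{-t\lambda}\rmd\sigma(\lambda)$, $\operatorname{Re}t>0$. It determines $\sigma$. An \emph{exponential polynomial} is a linear combination of functions $t^ne^{-ct}$ with $n\in\Nb_0$ and $c\in\Rb$. Inner products are extended bilinearly to complex functions. We use the following facts.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F:seq} The sequences $j\mapsto j^n\beta^j$, with $n\in\Nb_0$ and $\beta\neq0$, are linearly independent. A combination with $K$ bases $\beta$ and $n\le1$ is trivial if it vanishes at $2K$ consecutive integers.

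\item\label{F:exp} Let $f_1,\dots,f_r$ have pairwise nonconstant differences. If they are entire, then the $e^{f_i}$ are linearly independent over $\Cb$ (Borel; see \cite[Chapter~VII]{Lang}). If they are algebraic functions on an interval, then the $e^{f_i}$ are linearly independent over the algebraic functions (Liouville). For the latter, divide a shortest relation by its first term and differentiate. This shows that $e^{f_2-f_1}$ is algebraic, which fails at a pole of $f_2-f_1$.

\item\label{F:mom} Two positive measures on a half-line with the same moments $m_n$ coincide if $|m_n|\le C^{n+1}(n!)^2$. Indeed, after a translation to $[0,\infty)$, the function $\int\cos(t\sqrt\lambda)\rmd\sigma$ is analytic in a strip and is determined by the moments.

\item\label{F:Hill} The eigenvalues of a Schr\"odinger operator with smooth potential on a circle are $\lambda_0<\lambda_1^-\le\lambda_1^+<\lambda_2^-\le\cdots$, where $\lambda_M^\pm=c_1M^2+c_0+o(1)$ and $c_1>0$; see \cite{Eastham}.

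\item\label{F:alg} Finitely generated algebras over $\Rb$ or $\Cb$ are Noetherian. A projection of a constructible subset of $\Cb^n$ is constructible (Chevalley), so it lies in a hypersurface or contains the complement of one; see \cite{Harris}. The zero set of a nonzero real-analytic function on a connected open set is a null set.
\end{enumerate}

\section{The state equation}\label{Sec:State}

\begin{definition}
A \emph{particle} is a pair $(V,\gamma)$ consisting of a friction coefficient $\gamma>0$ and a nonconstant real trigonometric polynomial
\[
V(y)=\sum_{|l|\le m}c_le^{\mathrm ilqy},\qquad q>0,\quad c_m\ne0 .
\]
We call $m$ its degree. A \emph{bath} is a finite list $(V_k,\gamma_k)_{k=1}^K$ of particles. Repetitions are allowed.
\end{definition}

Energies are measured in units of the thermal energy, and time is scaled so that the tracer has friction one. With independent Brownian motions $W_0,\dots,W_K$, the state equation is
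\begin{equation}\label{SDE}
\left\{\begin{aligned}
\mathrm dX_0&=-\Big(\kappa X_0+\sum_{k=1}^KV_k'(X_0-X_k)\Big)\rmd t+\sqrt2\rmd W_0,\\
\gamma_k\rmd X_k&=V_k'(X_0-X_k)\rmd t+\sqrt{2\gamma_k}\rmd W_k,\qquad k=1,\dots,K.
\end{aligned}\right.
\end{equation}
We use the variables $\xi=\sqrt\kappa X_0$ and $y_k=X_0-X_k$ modulo $2\pi/q_k$. In equilibrium they are independent, $\xi$ is standard normal, and $y_k$ has a density proportional to $e^{-V_k}$. Expectations, inner products $\langle\cdot,\cdot\rangle$ and adjoints refer to this law, which does not depend on $\kappa$. The \emph{correlation function} is
\[
C_\kappa(t)=\Eb[\xi(0)\xi(t)]
\]
for the stationary solution.

We write $\partial_k=\partial/\partial y_k$, so that $\partial_k^*=-\partial_k+V_k'$, and we set
\[
D=\sum_k\partial_k,\qquad B=\sum_k\gamma_k^{-1}\partial_k^*\partial_k,\qquad \Phi_i=\sum_kV_k^{(i)}(y_k).
\]
Thus $-B$ generates the bath when the tracer is clamped, and $-\Phi_1$ is the force on the tracer. We have $D^*=-D+\Phi_1$ and $DD^*-D^*D=\Phi_2$. The generator of $(\xi,y)$ is $-\Hm$, where
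\begin{equation}\label{Gen}
\begin{aligned}
\Hm&=(\sqrt\kappa\,\partial_\xi+D)^*(\sqrt\kappa\,\partial_\xi+D)+B\\
&=\kappa\,\partial_\xi^*\partial_\xi+\sqrt\kappa\,(\partial_\xi^*D+\partial_\xi D^*)+D^*D+B .
\end{aligned}
\end{equation}
It is symmetric on the polynomials in $\xi$ with smooth periodic coefficients. A function $\He_j(\xi)f(y)$, where $\He_j$ is the monic Hermite polynomial, is said to have \emph{level} $j$. Recall that $\partial_\xi^*\He_j=\He_{j+1}$, $\partial_\xi\He_j=j\He_{j-1}$ and $\langle\He_j,\He_j\rangle=j!$.

\begin{lemma}\label{Le:Mom}
The numbers $\phi_n(\kappa)=\langle\Phi_1,\Hm^n\Phi_1\rangle$ are polynomials in $\kappa$ of degree at most $n$. The function $C_\kappa$ is smooth on $[0,\infty)$, and
\begin{equation}\label{phi}
\phi_n(\kappa)=\frac{(-1)^n}\kappa\Big(C_\kappa^{(n+2)}+2\kappa C_\kappa^{(n+1)}+\kappa^2C_\kappa^{(n)}\Big)(0).
\end{equation}
\end{lemma}

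\begin{proof}
In \eqref{Gen} the term with $\sqrt\kappa$ changes the level by one, and the other terms preserve it. So only even powers of $\sqrt\kappa$ occur in $\phi_n$. Repeated use of It\^o's formula gives
\begin{equation}\label{Cder}
C_\kappa^{(n)}(t)=(-1)^n\,\Eb\big[\xi(0)\,(\Hm^n\xi)(\xi(t),y(t))\big].
\end{equation}
Now \eqref{phi} follows from $(\Hm-\kappa)\xi=\sqrt\kappa\,\Phi_1$.
\end{proof}

\section{The calibration problem}\label{Sec:Cal}

Fix any $T>0$.

\begin{definition}
Two baths are \emph{equivalent} if $\tilde K=K$ and there is one sign $\epsilon\in\{\pm1\}$ such that, after a relabeling,
\[
\tilde\gamma_k=\gamma_k,\qquad \tilde V_k(y)=V_k(\epsilon y+b_k)+b_k'\qquad\text{for }k=1,\dots,K,
\]
with constants $b_k,b_k'$.
\end{definition}

Equivalent baths have the same correlation functions, since one can shift each hidden coordinate in \eqref{SDE} and reflect all coordinates at once. Our main result is the converse.

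\begin{theorem}\label{Th:Main}
\begin{enumerate}
\item If two baths satisfy $C_\kappa=\tilde C_\kappa$ on $[0,T]$ for infinitely many $\kappa>0$, then they are equivalent.
\item For all $K_*,m_*\in\Nb$ there is $N\in\Nb$ with the following property. For baths with at most $K_*$ particles of degree at most $m_*$, equality for any $N$ distinct values of $\kappa$ implies equivalence.
\end{enumerate}
\end{theorem}

An \emph{SPT bath} has $V_k(y)=v_k\cos(2\pi y/d_k)$ with $v_k,d_k>0$. It is described by the triples $p_k=(v_k,d_k,\gamma_k)$, and two SPT baths are equivalent exactly if their triples agree up to order. The next theorem concerns the setting of \cite{BDV}, in which the frictions are known and one stiffness is used.

\begin{theorem}\label{Th:Generic}
Let $K\in\Nb$, $\gamma_1,\dots,\gamma_K>0$ and $\kappa>0$ be arbitrary. For Lebesgue-almost every $u=(v_k,d_k)_{k=1}^K\in(0,\infty)^{2K}$, every $\tilde u\in(0,\infty)^{2K}$ with $C_\kappa(\cdot\,;\tilde u)=C_\kappa(\cdot\,;u)$ on $[0,T]$ defines an equivalent bath. Hence \eqref{P} with $c^{\mathsf d}=C_\kappa(\cdot\,;u)$ has exactly one global solution, up to a relabeling of particles with equal friction.
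\end{theorem}

In a stiff trap the frictions and the number of particles may also be unknown. We set $\dist(p,\tilde p)=\min_\pi\max_k|p_k-\tilde p_{\pi(k)}|$ if $K=\tilde K$, where $\pi$ runs over the permutations, and $\dist(p,\tilde p)=1$ otherwise.

\begin{theorem}\label{Th:Stiff}
Let $\mathcal U_{\mathsf{ad}}$ be the set of SPT baths with at most $K_*$ particles whose triples lie in a given compact box in $(0,\infty)^3$, and let $\delta>0$. There is $\kappa_0$ such that for every $\kappa\ge\kappa_0$ and some $c=c(\kappa)$,
\[
\dist(p,\tilde p)\le c\,\|C_\kappa(\cdot\,;p)-C_\kappa(\cdot\,;\tilde p)\|_{L^2(0,T)}
\]
for all $p,\tilde p\in\mathcal U_{\mathsf{ad}}$ such that the periods of $p$ differ pairwise by at least $\delta$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Equivalent SPT baths give the tracer the same law under every driving protocol. In the situations above, the equilibrium fit therefore fixes all predictions of the model far from equilibrium.
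\item The constants $N$, $\kappa_0$ and $c$ are not explicit. We do not decide whether the exceptional set in Theorem~\ref{Th:Generic} is empty, or whether Theorem~\ref{Th:Main} extends to all smooth periodic potentials.
\end{enumerate}
\end{remark}

\section{Overtones of the correlation function}\label{Sec:Over}

For $s\in\Rb$ and $j,n\in\Nb_0$ we define
\[
H(s)=B+s\Phi_2,\qquad G_{j,n}=\langle\Phi_{j+1},H(j)^n\Phi_{j+1}\rangle .
\]
The following proposition extracts these numbers from the data by means of polynomial filters.

\begin{proposition}\label{Pr:Over}
For all $j,n\in\Nb_0$ there are finitely many real numbers $\pi_i$, independent of the bath, such that
\begin{equation}\label{Filter}
F_{j,n}(\kappa):=j!\sum_i\pi_i\,\kappa^{j+n-i}\phi_i(\kappa)=G_{j,n}+\sum_{l\ge1}\kappa^{-l}G_{j,n,l}.
\end{equation}
The last sum is finite, and its coefficients do not depend on $\kappa$.
\end{proposition}

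\begin{proof}
Put $\eps=\kappa^{-1/2}$ and $\mathsf H=\Hm/\kappa$. By \eqref{Gen},
\[
\mathsf H=\partial_\xi^*\partial_\xi+\eps(\partial_\xi^*D+\partial_\xi D^*)+\eps^2(D^*D+B),
\]
and $\partial_\xi^*\partial_\xi$ acts as $i$ on level $i$. All inverses in this proof are Neumann series, regarded as formal power series in $\eps$ with coefficients rational in $\lambda$. No convergence is needed.

Let $r(\lambda)=\langle\Phi_1,(\lambda-\mathsf H)^{-1}\Phi_1\rangle$. The coefficient of $\eps^l$ in $r$ has poles only at $0,\dots,l$, of order at most $l+1$. Expanding at $\lambda=\infty$ shows that for every polynomial $\pi$ the number $\langle\Phi_1,\pi(\mathsf H)\Phi_1\rangle$ is the sum of the residues of $\pi r$.

Put $L=2(j+n)$. By Hermite interpolation we choose $\pi(\lambda)=\sum_i\pi_i\lambda^i$ so that $\pi(\lambda)-(\lambda-j)^n$ vanishes to order $L+1$ at $j$, and $\pi$ vanishes to order $L+1$ at the other points of $\{0,\dots,L\}$. Then
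\begin{equation}\label{Res}
\langle\Phi_1,\pi(\mathsf H)\Phi_1\rangle=\operatorname*{Res}_{\lambda=j}\,(\lambda-j)^nr(\lambda)+O(\eps^{L+1}).
\end{equation}

Let $P$ be the projection onto level $j$, let $Q=1-P$, and let $R=Q(\lambda-Q\mathsf HQ)^{-1}Q$. All coefficients of $R$ are regular at $\lambda=j$. Block inversion gives
\begin{equation}\label{Schur}
(\lambda-\mathsf H)^{-1}=R+(P+R\mathsf HP)\big(\lambda-P\mathsf HP-P\mathsf HR\mathsf HP\big)^{-1}(P+P\mathsf HR).
\end{equation}
On level $j$ we have $P\mathsf HP+P\mathsf HR\mathsf HP=j+\eps^2M(\lambda,\eps)$, where $M$ is regular at $\lambda=j$. At lowest order only the excursions to the levels $j\pm1$ contribute, so
\[
M(\lambda,0)=D^*D+B+\frac{j\,DD^*}{\lambda-j+1}+\frac{(j+1)\,D^*D}{\lambda-j-1}.
\]
Hence $M(j,0)=B+j(DD^*-D^*D)=H(j)$.

The function $\Phi_1$ has level zero, and each step up costs a factor $\eps$. Therefore $(P+P\mathsf HR)\Phi_1=\eps^jg(\lambda,\eps)$, where $g$ is regular at $\lambda=j$ and
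\[
g(\lambda,0)=\frac{\He_j\,D^j\Phi_1}{\prod_{i=0}^{j-1}(\lambda-i)},\qquad g(j,0)=\frac{\He_j\,\Phi_{j+1}}{j!}.
\]
By \eqref{Schur} and symmetry, $r$ is the sum of a term regular at $j$ and of
\[
\sum_{l\ge0}\eps^{2j+2l}\,\frac{\langle g,M^lg\rangle}{(\lambda-j)^{l+1}} .
\]
In \eqref{Res} the terms with $l<n$ have no residue, and those with $l>n$ are $O(\eps^{L+2})$. The term $l=n$ contributes $\eps^LG_{j,n}/j!+O(\eps^{L+1})$. The left-hand side of \eqref{Res} equals $\sum_i\pi_i\kappa^{-i}\phi_i(\kappa)$, which is a polynomial in $1/\kappa$ by Lemma~\ref{Le:Mom}. This proves \eqref{Filter}.
\end{proof}

\begin{remark}
The numbers $G_{0,n}$ describe the force correlation of a clamped tracer. They do not determine the bath: one SPT particle $(v,d,\gamma)$ has the same $G_{0,n}$ as two particles $(v,\sqrt2\,d,\gamma/2)$. So the overtones $j\ge1$ carry additional information.
\end{remark}

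\section{Uniqueness of the bath}\label{Sec:Uni}

In this section we prove the following statement and deduce Theorem~\ref{Th:Main} from it.

\begin{proposition}\label{Pr:G}
Two baths with $G_{j,n}=\tilde G_{j,n}$ for all $j,n\in\Nb_0$ are equivalent.
\end{proposition}

\subsection{Separation of the overtones}

The index $j$ enters $G_{j,n}$ both as the order of a derivative and as a coupling constant. For trigonometric polynomials these two roles can be separated.

\begin{lemma}\label{Le:Sep}
The numbers $G_{j,n}$ determine $\langle1,e^{-tH(s)}1\rangle$ and $\langle\Phi_1,e^{-tH(s)}\Phi_1\rangle$ for all $s\in\Rb$ and $\operatorname{Re}t>0$.
\end{lemma}

\begin{proof}
Grouping the Fourier modes of the potentials by their frequency, we have $\Phi_i=\sum_{\omega\ne0}(\mathrm i\omega)^i\psi_\omega$ for $i\ge1$. The sum is finite, and $\psi_\omega$ does not depend on $i$. Thus
\[
\langle\Phi_i,H(s)^n\Phi_i\rangle=\sum_{\beta\neq0}\beta^iQ_{\beta,n}(s),\qquad
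Q_{\beta,n}(s)=\sum_{-\omega\omega'=\beta}\langle\psi_\omega,H(s)^n\psi_{\omega'}\rangle .
\]
The $Q_{\beta,n}$ are polynomials, and $G_{j,n}=\sum_\beta\beta^{j+1}Q_{\beta,n}(j)$. By \ref{F:seq} they are determined. So $\langle\Phi_i,H(s)^n\Phi_i\rangle$ is determined for all $i\geq1$, $s$ and $n$.

We have $H(s)1=s\Phi_2$ and $\Eb[\Phi_2]=\Eb[\Phi_1^2]$. Hence all moments of the spectral measures of $1$ and of $\Phi_1$ are determined. The operator $H(s)$ is bounded from below. It raises the degree of a trigonometric polynomial $f$ by a bounded amount, so Bernstein's inequality gives $\|H(s)^nf\|_\infty\le C^{n+1}(n!)^2$. Now apply \ref{F:mom}.
\end{proof}

\subsection{A single particle}

For one particle $(V,\gamma)$ we have $H(s)=\gamma^{-1}\partial^*\partial+sV''$. We set
\[
Z(t)=\langle1,e^{-tH(s)}1\rangle,\qquad Y(t)=\langle1,e^{-tH(s)}V'\rangle,\qquad S(t)=\langle V',e^{-tH(s)}V'\rangle .
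\]
Then $Z$ is the transform of a probability measure $\sigma^Z$, and $Y$ is the transform of a signed measure $\sigma^Y$ of total mass $\Eb[V']=0$.

Two particles have the same \emph{type} if they are equivalent as baths with $K=1$. A particle is \emph{symmetric} if $V(c-y)=V(y)$ for some $c$ and all $y$, and \emph{chiral} otherwise. Shifting $V$ does not change $(Z,Y,S)$, and reflecting it gives $(Z,-Y,S)$. In particular, $Y=0$ for symmetric particles.

\begin{lemma}\label{Le:Shape}
\begin{enumerate}
\item For two particles of different types and all but finitely many $s$, the measures $\sigma^Z$ and $\tilde\sigma^Z$ are not translates of each other.
\item For a chiral particle and all but finitely many $s$, we have $Y\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe the law of $V''$. Take a small open interval $I$ of regular values in the range of $V''$. For $\rho\in I$, let $y_\nu(\rho)$ be the solutions of $V''(y)=\rho$ in one period, and put
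\[
f_\nu(\rho)=V(y_\nu(\rho)),\qquad g_\nu(\rho)=V'(y_\nu(\rho))^2 .
\]
We shrink $I$ so that all $g_\nu$ are positive. These functions are algebraic, since $V,V',V''$ are Laurent polynomials in $e^{\mathrm iqy}$. Moreover,
\begin{equation}\label{fg}
f_\nu'=V'(y_\nu)\,y_\nu'\ne0,\qquad g_\nu'=2\rho f_\nu' .
\end{equation}
On $I$ the density of the law of $V''$ is a positive multiple of
\begin{equation}\label{dens}
\sum_\nu|f_\nu'|\,g_\nu^{-1/2}e^{-f_\nu}.
\end{equation}

We put two branches in the same class if $f_\nu'=f_{\nu'}'$. In that case $g_{\nu'}=g_\nu+c$ by \eqref{fg}. All $g_\nu$ have the same minimal polynomial over $\Cb(\rho)$, given by the irreducible relation between the two Laurent polynomials $V''$ and $(V')^2$. Its finite set of roots is then invariant under adding $c$, so $c=0$. Thus each class contributes a single term $\alpha|f'|g^{-1/2}e^{-f}$ to \eqref{dens}, with a constant $\alpha>0$.

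1) Suppose that $\sigma^Z$ and $\tilde\sigma^Z$ are translates for infinitely many $s$. Their cumulants of order $n\ge2$ are polynomials in $s$, so they agree for all $s$. The coefficient of $s^n$ in the $n$-th cumulant is the $n$-th cumulant of the bounded random variable $V''$. Hence $\tilde V''$ has the law of $V''+c$ for some $c$.

Define $\tilde y_\nu,\tilde f_\nu,\tilde g_\nu$ from the equation $\tilde V''(y)=\rho+c$, shrinking $I$ if necessary. Then $\tilde g_\nu'=2(\rho+c)\tilde f_\nu'$. The two densities are equal. By \ref{F:exp}, each class for $V$ is therefore matched by a class for $\tilde V$ with $\tilde f'=f'$ and $\tilde g=\beta g$, where $\beta$ is a constant. Differentiating gives $\rho+c=\beta\rho$ on $I$, so $\beta=1$ and $c=0$. By \eqref{fg}, the corresponding branches satisfy $\tilde y'=\pm y'$. Thus $\tilde V(\pm y+b)-V(y)$ is constant on an interval for some $b$, and hence everywhere.

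Finally, the coefficient of $s^2$ in the third cumulant of $\sigma^Z$ is $\gamma^{-1}\Eb[(V''')^2]$. So $\tilde\gamma=\gamma$, and the types agree.

2) Suppose that $Y=0$ for infinitely many $s$. The coefficient of $s^n$ in $\langle1,H(s)^nV'\rangle$ is $\Eb[V'(V'')^n]$, so these numbers vanish for all $n$. It follows that
\[
\sum_\nu\operatorname{sgn}\big(V'(y_\nu)\big)\,|f_\nu'|\,e^{-f_\nu}=0\quad\text{on }I .
\]
By \ref{F:exp}, each class contains two branches with opposite signs of $V'$. They have the same $f'$ and the same $g$, so $y_{\nu'}=c-y_\nu$ by \eqref{fg}. Then $V(c-y)-V(y)$ is constant, and it vanishes at $y=c/2$. So the particle is symmetric.
\end{proof}

The factorization in the next subsection rests on two properties of these measures. Their atoms come in widely separated pairs, and their tails are heavy.

\begin{definition}\label{De:Sparse}
A finite signed measure $\sigma$ on $\Rb$ is \emph{sparse} if $\sigma=\sum_{x\in X}\sigma_x$, where:
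\begin{enumerate}
\item $X$ is an increasing sequence whose gaps tend to infinity;
\item $\sigma_x$ is carried by $\{x,x+\ell_x\}$, with $0\le\ell_x\to0$ as $x\to\infty$;
\item the sizes $m(x)=|\sigma_x(\Rb)|+\big|\int(\lambda-x)\rmd\sigma_x\big|$ satisfy $\sum_xm(x)^\theta<\infty$ for all $\theta>0$.
\end{enumerate}
It is \emph{heavy} if moreover $\liminf_{x\to\infty}x^{-3/4}\log(1/m(x))=0$.
\end{definition}

\begin{lemma}\label{Le:Heavy}
The measures $\sigma^Z$ and $\sigma^Y$ are sparse. For all sufficiently small $s>0$, the measure $\sigma^Z$ is heavy.
\end{lemma}

\begin{proof}
Multiplication by $e^{-V/2}$ turns $\gamma H(s)$ into a Schr\"odinger operator, so \ref{F:Hill} gives 1) and 2). Since $1$ and $V'$ are smooth, the atoms decay faster than any power of $\lambda$. This gives 3).

Let $f_\lambda$ be the projection of $1$ onto the eigenspace of $\lambda$, and put $\ell=(|\lambda|+4)^{1/2}$. Then $\|f_\lambda\|_{C^1}\le C\ell^2\sigma^Z(\{\lambda\})^{1/2}$. Suppose that $\sigma^Z$ is not heavy. Then
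\begin{equation}\label{light}
\|f_\lambda\|_{C^1}\le Ce^{-c\ell^{3/2}}
\end{equation}
for some $c>0$. Each $f_\lambda$ solves a linear differential equation with entire coefficients and is therefore entire. By Gronwall's inequality it is bounded by $Ce^{C\ell}\|f_\lambda\|_{C^1}$ on any fixed horizontal strip. Hence the identity
\begin{equation}\label{series}
sV''=H(s)1=\sum_\lambda\lambda f_\lambda
\end{equation}
holds on all of $\Cb$. We compare the growth of its two sides along a vertical ray.

Let $c_me^{\mathrm i\omega y}$ be the highest mode of $V$, and choose $y_0\in\Rb$ with $c_me^{\mathrm i\omega y_0}<0$. For $\tau\ge0$ put $U(\tau)=V(y_0-\mathrm i\tau)$ and $\varphi(\tau)=f_\lambda(y_0-\mathrm i\tau)$. Then
\[
\varphi''=U'\varphi'+\gamma(\lambda+sU'')\varphi,\qquad \operatorname{Re}U'\le C_1-c_1e^{\omega\tau},\qquad|U''|\le C_1e^{\omega\tau},
\]
where $c_1,C_1>0$ depend only on $V$. Let $\beta=2/(\ell+c_1e^{\omega\tau})$ and $E=|\varphi|+\beta|\varphi'|$. Since $\beta$ decreases, we have almost everywhere
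\begin{align*}
E'&\le(1+\beta\operatorname{Re}U')|\varphi'|+\beta\gamma(\ell^2+s|U''|)|\varphi|\\
&\le\Big[\big(\tfrac12\ell+C_1-\tfrac12c_1e^{\omega\tau}\big)_++\gamma\ell^2\beta+C_2s\Big]E,
\end{align*}
with $C_2=2\gamma C_1/c_1$. The first two terms in the bracket have integral $O(\ell\log\ell)$ over $(0,\infty)$. Therefore
\[
|\varphi(\tau)|\le C\|f_\lambda\|_{C^1}\,e^{C\ell\log\ell}\,e^{C_2s\tau}.
\]
By \eqref{light}, the right-hand side of \eqref{series} is $O(e^{C_2s\tau})$ on the ray. The left-hand side has exact order $e^{\omega\tau}$. This is impossible for $0<s<\omega/C_2$.
\end{proof}

\subsection{Separation of the particles}

\begin{lemma}\label{Le:Der}
Let $\sigma_1,\dots,\sigma_r$ be sparse measures with transforms $Z_1,\dots,Z_r$, and let one of them be heavy. Then there are functions $e_l(t)=(A_l+B_lt)e^{-c_lt}$, not all zero, with the following properties.
\begin{enumerate}
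\item If $\sigma_l\ge0$, then $B_l=0$.
\item If $\mathcal P(Z_1,\dots,Z_r)=0$ for a polynomial $\mathcal P$ whose coefficients are exponential polynomials, then $\mathcal P(Z_1+ze_1,\dots,Z_r+ze_r)=0$ as a polynomial in $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
After translating the measures and multiplying them by positive constants, we may assume that $X_l\subset[1,\infty)$ and that $h_l(x):=-\log m_l(x)>0$ on $X_l$. For a test function $\chi$ we have
\begin{equation}\label{cluster}
\sigma_{l,x}(\chi)=\alpha\,\chi(x)+\beta\int_0^1\chi'(x+\theta\ell_x)\rmd\theta,\qquad|\alpha|+|\beta|=m_l(x),
\end{equation}
where $\alpha$ and $\beta$ are the two integrals in Definition~\ref{De:Sparse}-3). For a positive measure, $|\beta|\le\ell_x\alpha$.

\emph{Step 1: choice of peaks.} The union of the $X_l$ has density zero. So there are $L_i\to\infty$ such that $(L_i,L_i+i]$ meets no $X_l$. Let $\rho_i$ be the minimum of $h_l(x)x^{-3/4}$ over all $l$ and all $x\in X_l$ with $x\le L_i$, and let it be attained at $x=\Lambda_i$. All these quotients are positive, and by heaviness their infimum is zero. Hence $\rho_i\to0$ and $\Lambda_i\to\infty$. By construction,
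\begin{equation}\label{peak}
h_l(x)\ge\rho_ix^{3/4}\ge\rho_i\Lambda_i^{3/4}-\rho_i\Lambda_i^{-1/4}(\Lambda_i-x)_+\qquad\text{for }x\in X_l,\ x\le\Lambda_i+i .
\end{equation}
Put $\eps_i=\exp(-\rho_i\Lambda_i^{3/4})$. For a distribution $\sigma$ define
\[
(\Delta\sigma)(\chi)=\lim_{i\to\infty}\eps_i^{-1}\sigma\big(\chi(\cdot-\Lambda_i)\big),\qquad\chi\in C_c^\infty(\Rb),
\]
provided that these limits exist.

For large $i$, a window of fixed length around $\Lambda_i$ contains at most one point $x\in X_l$, and \eqref{peak} gives $m_l(x)\le2\eps_i$ for it. We pass to a subsequence and use \eqref{cluster}. Then every $\Delta\sigma_l$ exists and has a transform $e_l$ of the stated form, and 1) holds. We may assume that the minimum $\rho_i$ is always attained for the same $l$. For this $l$ we have $m_l(\Lambda_i)=\eps_i$, so $e_l\ne0$.

\emph{Step 2: the Leibniz rule.} Consider a convolution of $n\ge2$ of the measures, with repetitions allowed, and renumber its factors as $\sigma_1,\dots,\sigma_n$. We claim that
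\begin{equation}\label{Leib}
\Delta(\sigma_1*\dots*\sigma_n)=\sum_{k=1}^n\sigma_1*\dots*(\Delta\sigma_k)*\dots*\sigma_n .
\end{equation}
Expand the convolution as a sum over $(x_1,\dots,x_n)\in X_1\times\dots\times X_n$ and apply it to $\eps_i^{-1}\chi(\cdot-\Lambda_i)$. Only tuples with $|\sum_lx_l-\Lambda_i|\le L$ contribute, where $L$ does not depend on $i$. By \eqref{cluster}, each contributes at most $\|\chi\|_{C^n}\eps_i^{-1}\prod_lm_l(x_l)$ in absolute value. We discard the tuples for which this product is zero.

Sort the tuples by the first index $k$ at which $x_k$ is largest. For $l\ne k$ we have $x_l\le(\Lambda_i+L)/2$. For large $i$, the first inequality in \eqref{peak} thus gives
\[
\rho_i\Lambda_i^{-1/4}x_l\le(x_l/\Lambda_i)^{1/4}h_l(x_l)\le\tfrac9{10}h_l(x_l).
\]
Since $\Lambda_i-x_k\le L+\sum_{l\ne k}x_l$, we obtain from \eqref{peak} that
\[
h_k(x_k)\ge\rho_i\Lambda_i^{3/4}-1-\tfrac9{10}\sum_{l\ne k}h_l(x_l).
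\]
Consequently,
\[
\eps_i^{-1}\prod_lm_l(x_l)\le e\prod_{l\ne k}m_l(x_l)^{1/10}.
\]
The right-hand side is summable over $(x_l)_{l\ne k}$ and does not depend on $i$. Moreover, $x_k\ge(\Lambda_i-L)/n$, so for large $i$ the other points leave at most one choice of $x_k$. For fixed $(x_l)_{l\ne k}$, the contribution converges to the value at $\chi$ of the convolution of $\Delta\sigma_k$ with the $\sigma_{l,x_l}$, $l\ne k$. Dominated convergence proves \eqref{Leib}.

\emph{Step 3: conclusion.} By its definition, $\Delta$ is linear, commutes with translations and derivatives, and annihilates distributions with finite support. By \eqref{Leib}, it therefore induces a derivation of the ring generated by the $Z_l$ and the exponential polynomials. This derivation annihilates the exponential polynomials and maps $Z_l$ to $e_l$. Taylor's formula gives
\[
\mathcal P(Z_1+ze_1,\dots,Z_r+ze_r)=\sum_{n\ge0}\frac{z^n}{n!}\,\Delta^n\big(\mathcal P(Z_1,\dots,Z_r)\big),
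\]
which proves 2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr:G}]
We fix one small $s>0$ for which the conclusions of Lemmas~\ref{Le:Shape} and \ref{Le:Heavy} hold for all particles, and all pairs of particles, of the two baths. We compute in the field of meromorphic functions on $\operatorname{Re}t>0$.

We shall use the following observation. Suppose that two particles satisfy $Z/e=\tilde Z/\tilde e$, where $e$ and $\tilde e$ are nonzero functions of the form $Ae^{-ct}$. Since $Z(0+)=\tilde Z(0+)=1$, the measures $\sigma^Z$ and $\tilde\sigma^Z$ are translates. So the particles have the same type.

\emph{Step 1: the types agree.} The operator $H(s)$ of a bath is the sum of the operators of its particles, which act on independent variables. By Lemma~\ref{Le:Sep},
\[
\prod_{k=1}^KZ_k=\prod_{l=1}^{\tilde K}\tilde Z_l .
\]
Lemma~\ref{Le:Der}, applied to all factors, gives $\prod_k(Z_k+ze_k)=\prod_l(\tilde Z_l+z\tilde e_l)$. This polynomial in $z$ is not constant. Comparing roots, we find $k$ and $l$ with $Z_k/e_k=\tilde Z_l/\tilde e_l$. These two particles have the same type, so $Z_k=\tilde Z_l$. We cancel this factor and repeat the argument. It also shows that one product cannot become empty before the other. Thus both baths contain the same types with the same multiplicities.

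\emph{Step 2: the orientations agree.} The product structure gives
\[
\langle\Phi_1,e^{-tH(s)}\Phi_1\rangle=\Big(\prod_kZ_k\Big)\bigg[\sum_k\Big(\frac{S_k}{Z_k}-\frac{Y_k^2}{Z_k^2}\Big)+\Big(\sum_k\frac{Y_k}{Z_k}\Big)^2\bigg].
\]
The product and the first sum depend only on the types. By Lemma~\ref{Le:Sep}, we obtain $\sum_kY_k/Z_k=\pm\sum_k\tilde Y_k/\tilde Z_k$. After reflecting the entire second bath if necessary, the sign is $+$.

Choose a representative of each chiral type $\alpha$. Let $n_\alpha$ be the number of particles of the first bath that are oriented like this representative, minus the corresponding number for the second bath. Then
\begin{equation}\label{chiral}
\sum_{\alpha\in\mathcal A}n_\alpha\frac{Y_\alpha}{Z_\alpha}=0,\qquad\mathcal A=\{\alpha:n_\alpha\ne0\}.
\end{equation}
It remains to show that $\mathcal A$ is empty. Suppose that it is not. We clear denominators in \eqref{chiral} and apply Lemma~\ref{Le:Der} to all $Z_\alpha$ and $Y_\alpha$ with $\alpha\in\mathcal A$. This gives
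\begin{equation}\label{chiralz}
\sum_{\alpha\in\mathcal A}n_\alpha\frac{Y_\alpha+ze_\alpha'}{Z_\alpha+ze_\alpha}=0,
\end{equation}
where the functions $e_\alpha,e_\alpha'$ are not all zero.

Assume that $e_\alpha\ne0$ for some $\alpha$. By the observation, no other denominator vanishes at $z=-Z_\alpha/e_\alpha$. So the numerator vanishes there, which means that $Y_\alpha=(A+Bt)e^{-ct}Z_\alpha$ for some constants. Here $A=Y_\alpha(0+)=0$. Also $B=0$, because the derivative of the discrete measure $\sigma_\alpha^Z$ is not a measure. Thus $Y_\alpha=0$, contrary to Lemma~\ref{Le:Shape}.

Hence all $e_\alpha$ vanish. The coefficient of $z$ in \eqref{chiralz} then yields $\sum n_\alpha e_\alpha'/Z_\alpha=0$, where we sum over the nonempty set of $\alpha$ with $e_\alpha'\ne0$. We apply Lemma~\ref{Le:Der} once more, now only to these $Z_\alpha$. We obtain
\[
\sum\frac{n_\alpha e_\alpha'}{Z_\alpha+ze_\alpha''}=0
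\]
with some $e_\alpha''\ne0$. By the observation, the pole of that term cannot cancel. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Main}]
1) By Lemma~\ref{Le:Mom}, the polynomials $\phi_n$ and $\tilde\phi_n$ coincide for all $n$. Proposition~\ref{Pr:Over} gives $G_{j,n}=\tilde G_{j,n}$, and Proposition~\ref{Pr:G} applies.

2) There are finitely many choices for the numbers of particles and the degrees, so we may fix them. For one particle put $\mu_n=\Eb[e^{\mathrm inqy}]$. Integration by parts gives $n\mu_n=\sum_llc_l\mu_{n+l}$. Thus every $\mu_n$ is a polynomial in the $c_l$, in $1/c_{\pm m}$ and in $\mu_{-m},\dots,\mu_m$.

It follows that the coefficients of all polynomials $\phi_n-\tilde\phi_n$ lie in one finitely generated algebra of functions of the two baths. By \ref{F:alg}, the ideal they generate is already generated by those with $n\le n_0$, for some $n_0$. If the correlation functions agree for $n_0+1$ stiffnesses, these generators vanish by Lemma~\ref{Le:Mom}. Then $\phi_n=\tilde\phi_n$ for all $n$, and we conclude as in 1).
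\end{proof}

\section{The stochastic Prandtl--Tomlinson model}\label{Sec:SPT}

After a shift by half a period we have $V_k(y)=-v_k\cos(q_ky)$, with $q_k=2\pi/d_k$. We use the parameters
\[
a_k=q_k^2,\qquad w_k=v_k^2,\qquad\eta_k=\eta(w_k),\qquad\text{where }\eta(v^2)=\frac{vI_1(v)}{I_0(v)}
\]
and $I_n$ is the modified Bessel function. We have $\eta(w)=w/2+O(w^2)$. Also $\eta'>0$ on $(0,\infty)$, since the derivative of $I_1/I_0$ is the variance of $\cos(qy)$.

The function $\eta$ is meromorphic with infinitely many poles, so it is not algebraic. Hence a polynomial in $(w,\eta)$ that vanishes whenever $\eta_k=\eta(w_k)$ for all $k$ is zero. This allows us to treat $w$ and $\eta$ as independent variables.

\subsection{Polynomial structure of the data}

\begin{lemma}\label{Le:Poly}
\begin{enumerate}
\item The number $\phi_n$ is a polynomial in $\kappa$ and the $a_k,\gamma_k^{-1},w_k,\eta_k$. It is homogeneous of degree $n+1$ in $(\kappa,a)$, and it vanishes for $a=0$ and for $w=\eta=0$. The identity \eqref{Filter} holds for all complex values of these variables with $\kappa\ne0$.
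\item For even $j$ we have, with polynomials $R_k$ that do not depend on $j$,
\begin{equation}\label{G01}
G_{j,0}=\sum_ka_k^{j+1}\eta_k,\qquad G_{j,1}=\sum_ka_k^{j+1}\Big(\frac{a_k(w_k-\eta_k)}{\gamma_k}+jR_k\Big).
\end{equation}
\item Let the $a_k$ be positive and distinct, and let all $\eta_k\ne0$. A tangent vector that annihilates the functions \eqref{G01} for $j=0,2,\dots,4K-2$ annihilates all $a_k$, $\eta_k$ and $(w_k-\eta_k)/\gamma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Put $\mathsf c_k=v_k\cos(q_ky_k)$ and $\mathsf s_k=v_k\sin(q_ky_k)$. Then $\partial_k\mathsf c_k=-q_k\mathsf s_k$, $\partial_k\mathsf s_k=q_k\mathsf c_k$ and $V_k'=q_k\mathsf s_k$. So $\Phi_1\Hm^n\Phi_1$ is a polynomial in $\xi,\mathsf c_k,\mathsf s_k,q_k,\gamma_k^{-1},\sqrt\kappa$, homogeneous of degree $2n+2$ in $(\sqrt\kappa,q)$.

The expectations $E_m=\Eb[(\mathsf c\pm\mathrm i\mathsf s)^m]=v^mI_m(v)/I_0(v)$ satisfy $E_0=1$, $E_1=\eta$ and $E_{m+1}=wE_{m-1}-2mE_m$. Together with $\mathsf c^2+\mathsf s^2=w$, this shows that all expectations are polynomials in $(w,\eta)$. The result is even in each $q_k$, because $V_k$ is. It vanishes as claimed, since $\Phi_1=\sum_kq_k\mathsf s_k$. Finally, polynomial identities extend from the physical parameters to all values.

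2) For even $j$ we have $\Phi_{j+1}=\pm\sum_kq_k^{j+1}\mathsf s_k$. Mixed terms vanish by the symmetries $y_k\mapsto-y_k$. Integration by parts gives $\Eb[\mathsf s_k^2]=\Eb[\mathsf c_k]=\eta_k$. Therefore $\langle\mathsf s_k,B\mathsf s_k\rangle=a_k(w_k-\eta_k)/\gamma_k$, and \eqref{G01} holds with $R_k=\Eb[\mathsf s_k^2\Phi_2]$.

3) We denote derivatives along the vector by dots. The first formula gives
\[
\sum_ka_k^j\big(a_k\dot\eta_k+(j+1)\eta_k\dot a_k\big)=0 .
\]
By \ref{F:seq}, applied in the variable $j/2$, we get $\dot a=\dot\eta=0$. The second formula and \ref{F:seq} then give the last assertion.
\end{proof}

\subsection{A stiff trap}

\begin{proof}[Proof of Theorem~\ref{Th:Stiff}]
By Proposition~\ref{Pr:G}, Lemma~\ref{Le:Poly} and \ref{F:alg}, there is a finite vector $\mathbf G$ of the $G_{j,n}$ that separates inequivalent baths in $\mathcal U_{\mathsf{ad}}$. We include the entries \eqref{G01} with $j\le4K_*-2$. Note that $\eta'>0$ and $w_k-\eta_k=\Eb[\mathsf c_k^2]>0$. By Lemma~\ref{Le:Poly}-3), the differential of $\mathbf G$ is therefore injective at every bath with distinct periods.

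Let $\mathbf F_\kappa$ be the corresponding vector of the $F_{j,n}(\kappa)$. By \eqref{Filter}, $\mathbf F_\kappa\to\mathbf G$ in $C^1$ as $\kappa\to\infty$. We claim that there are $\kappa_0$ and $c$ with
\begin{equation}\label{stab}
\dist(p,\tilde p)\le c\,|\mathbf F_\kappa(p)-\mathbf F_\kappa(\tilde p)|
\end{equation}
for all $\kappa\ge\kappa_0$ and all pairs as in the theorem.

Otherwise there are $\kappa_i\to\infty$ and pairs $(p^i,\tilde p^i)$ that violate \eqref{stab} with $c=i$. Along a subsequence the numbers of particles are constant, $p^i\to p$ and $\tilde p^i\to\tilde p$. Then $\mathbf G(p)=\mathbf G(\tilde p)$, so $\tilde p=p$ after a relabeling. A limit point of $(p^i-\tilde p^i)/|p^i-\tilde p^i|$ lies in the kernel of the differential of $\mathbf G$ at $p$. This is impossible, since $p$ has distinct periods.

Now fix $\kappa\ge\kappa_0$ and put $f=C_\kappa(\cdot\,;p)-C_\kappa(\cdot\,;\tilde p)$. By \eqref{phi}, the right-hand side of \eqref{stab} is at most $c\|f\|_{H^n(0,T)}$ for some $n$.

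In the variables $(\xi,q_ky_k)$, the state equation has globally Lipschitz coefficients. These coefficients and the equilibrium density depend smoothly on $p$. Hence \eqref{Cder} and Gronwall's inequality give $\|f\|_{H^{2n}(0,T)}\le c\dist(p,\tilde p)$. By interpolation,
\[
\dist(p,\tilde p)\le c\,\|f\|_{L^2(0,T)}^{1/2}\|f\|_{H^{2n}(0,T)}^{1/2}\le c\,\|f\|_{L^2(0,T)}^{1/2}\dist(p,\tilde p)^{1/2},
\]
which proves the theorem.
\end{proof}

\subsection{An arbitrary trap}

We now fix $K$ and the frictions and write $\phi_n(\kappa;a,w,\eta)$. The plan is to continue a second solution algebraically in $\kappa$ and to show that it has no poles. It is then constant, and Proposition~\ref{Pr:G} applies. A pole would produce a bath with complex parameters that is invisible to the tracer. The next lemma excludes such baths.

\begin{lemma}\label{Le:Invisible}
There is a nonzero polynomial $\Pi(w,\eta)$ with the following property. If $\Pi(w,\eta)\ne0$ and $(\kappa,a)\in\Cb^{1+K}$, then each of the following conditions implies $a=0$:
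\begin{enumerate}
\item $\sum_ka_k^{j+1}\eta_k=0$ for all even $j$;
\item $\phi_n(\kappa;a,w,\eta)=0$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Suppose that $a\ne0$, and group the nonzero $a_k$ by their squares. By \ref{F:seq}, some signed sum $\sum\pm\eta_k$ over a nonempty set of indices vanishes. We include all these sums as factors of $\Pi$.

2) Let $\mathcal S$ be the set of all $(w,\eta)\in\Cb^{2K}$ for which 2) has a solution with $a\ne0$. It is constructible by \ref{F:alg}, and we must show that it lies in a hypersurface. Otherwise it contains the complement of one. Then it contains points $(w^i,\eta^i)$ with
\[
i\,(w^i,\eta^i)\to(\omega,\omega/2)\quad\text{as }i\to\infty,\qquad\omega_k=2^k .
\]
Let $(\kappa^i,a^i)$ be corresponding solutions. By homogeneity we may assume $|a^i|=1$. Along a subsequence, $a^i\to a\ne0$, and $\kappa^i$ converges in $\Cb$ or tends to infinity.

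Suppose that $\kappa^i\to\infty$. We multiply the equation $F_{j,0}=0$ by $i$. All coefficients in \eqref{Filter} vanish for $w=\eta=0$, so in the limit $\sum_k\omega_ka_k^{j+1}=0$ for all even $j$. No signed sum of distinct powers of two vanishes, so this is impossible by the argument for 1).

Suppose that $\kappa^i\to\kappa\in\Cb$. Let $\beta_n$ be the derivative of $\phi_n(\kappa;a,\cdot,\cdot)$ at the origin in the direction $(\omega,\omega/2)$. Then $\beta_n=0$ for all $n$. We first compute $\beta_n$ for positive $\kappa$ and $a$. We have
\[
\phi_n=\sum_{k,l}q_kq_lv_kv_l\,\langle\sin(q_ky_k),\Hm^n\sin(q_ly_l)\rangle,
\]
and the inner products are continuous at $v=0$. For $v=0$ the tracer is an Ornstein--Uhlenbeck process, the $X_k$ are Brownian motions, and the initial phases are independent and uniform. The correlation of $\sin(q_ky_k)$ and $\sin(q_ly_l)$ at lag $t$ is then $\frac12\delta_{kl}e^{f_k(t)}$, where
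\[
f_k(t)=-a_k\Big(\frac t{\gamma_k}+\int_0^te^{-\kappa\tau}\rmd\tau\Big).
\]
Since $\eta(w)=w/2+O(w^2)$, it follows that
\[
\sum_n\beta_n\frac{(-t)^n}{n!}=\frac12\sum_k\omega_ka_ke^{f_k(t)} .
\]
The Taylor coefficients of both sides are polynomials in $(\kappa,a)$, so this identity also holds for complex values.

Thus the right-hand side vanishes at our limit point. Since $f_k(0)=0$, \ref{F:exp} shows that $\sum\omega_ka_k=0$ on each group of indices with equal $f_k$. Within a group the numbers $f_k'(0)=-a_k(1+\gamma_k^{-1})$ agree, so the $a_k$ are positive multiples of each other. Hence $a=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Generic}]
We denote the given stiffness by $\kappa_*$, use the coordinates $u=(a,w)$, and put $\iota(u)=(a,w,\eta(w))$. We call $u$ and $\tilde u$ \emph{partners} if $\phi_n(\kappa_*;\iota(u))=\phi_n(\kappa_*;\iota(\tilde u))$ for all $n$. By Lemma~\ref{Le:Mom}, it suffices to show that almost no $u$ has an inequivalent partner.

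\emph{Step 1: local inversion.} By Lemma~\ref{Le:Poly}-3), the functions \eqref{G01} have rank $3K$ in the independent variables $(a,w,\eta)$ at some point. By homogeneity and \eqref{Filter},
\[
\lambda^{-j-n-1}F_{j,n}(\kappa_*;\lambda a,w,\eta)=F_{j,n}(\kappa_*/\lambda;a,w,\eta)\to G_{j,n}(a,w,\eta)\quad\text{as }\lambda\to0,
\]
locally in $C^1$. So there is a vector $\boldsymbol\phi$ of $3K$ of the polynomials $\phi_n(\kappa_*;\cdot)$ whose Jacobian determinant $\mathcal J$ is not the zero polynomial. The set
\[
\mathcal E=\{u:(\mathcal J\,\Pi)(\iota(u))=0\}
\]
is then a null set.

Let $(u^0,\tilde u^0)$ be partners with $\tilde u^0\notin\mathcal E$. The inverse function theorem gives balls $O\ni u^0$ and $\tilde O\ni\tilde u^0$ and a real-analytic map $\Theta:O\to(0,\infty)^{3K}$ with
\begin{equation}\label{Theta}
\boldsymbol\phi(\Theta(u))=\boldsymbol\phi(\iota(u)),\qquad\mathcal J(\Theta(u))\ne0\qquad\text{on }O,
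\end{equation}
such that $\iota(\tilde u)=\Theta(u)$ for all partners $(u,\tilde u)\in O\times\tilde O$. Countably many of these products cover all pairs of partners with $\tilde u\notin\mathcal E$.

We first use this with the roles of $u$ and $\tilde u$ exchanged. It shows that the $u\notin\mathcal E$ with a partner in $\mathcal E$ lie in countably many smooth images of subsets of $\mathcal E$. So they form a null set.

Now suppose that the theorem is false. Then for one of the products $O\times\tilde O$, the set of $u\in O$ with an inequivalent partner in $\tilde O\setminus\mathcal E$ has positive outer measure. Write $\Theta=(\tilde a,\tilde w,\tilde\eta)$. On this set we have
\begin{equation}\label{ident}
\phi_n(\kappa_*;\Theta(u))=\phi_n(\kappa_*;\iota(u))\quad\text{for all }n,\qquad\tilde\eta_k(u)=\eta(\tilde w_k(u))\quad\text{for all }k .
\end{equation}
By analyticity, \eqref{ident} holds on all of $O$. We fix one $u=(a,w)$ with such an inequivalent partner $\tilde u$.

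\emph{Step 2: continuation in the stiffness.} Consider $\Theta(\lambda a,w)$ for $\lambda$ near $1$. By \eqref{Theta}, it is a nondegenerate solution of a polynomial system that depends polynomially on $\lambda$. So its components are algebraic functions of $\lambda$. Since $\eta$ is not algebraic, the second identity in \eqref{ident} forces $\tilde w$, and hence $\tilde\eta$, to be constant in $\lambda$.

Put $\kappa=\kappa_*/\lambda$ and $b=\tilde a(\lambda a,w)/\lambda$. By homogeneity,
\begin{equation}\label{curve}
\phi_n(\kappa;b,\tilde w,\tilde\eta)=\phi_n(\kappa;a,w,\eta(w))\qquad\text{for all }n .
\end{equation}
The functions $\kappa,b_1,\dots,b_K$ extend meromorphically to a compact connected Riemann surface, and \eqref{curve} holds on it. All other arguments in \eqref{curve} are constants, and $\Pi(\tilde w,\tilde\eta)\ne0$.

\emph{Step 3: absence of poles.} Suppose that $R=|b|\to\infty$ along a sequence of points of the surface. Passing to a subsequence, we have $b/R\to\bar b\ne0$, and $\kappa/R$ converges to some $\bar\kappa\in\Cb$ or tends to infinity.

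In the first case we divide \eqref{curve} by $R^{n+1}$ and obtain
\[
\phi_n(\bar\kappa;\bar b,\tilde w,\tilde\eta)=\phi_n(\bar\kappa;0,w,\eta(w))=0\qquad\text{for all }n .
\]
In the second case we form $F_{j,0}$ on both sides of \eqref{curve} and divide by $R^{j+1}$. By \eqref{Filter} and \eqref{G01}, the limit is $\sum_k\bar b_k^{\,j+1}\tilde\eta_k=0$ for all even $j$. Both cases contradict Lemma~\ref{Le:Invisible}.

So $b$ is holomorphic on a compact Riemann surface and therefore constant. Now \eqref{curve} says that $u$ and $\tilde u$ have the same $\phi_n(\kappa)$ for every $\kappa$. By Propositions~\ref{Pr:Over} and \ref{Pr:G} they define equivalent baths, contrary to their choice.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BDV} {\sc Bartsch, J., Denk, R., and Volkwein, S.} Adjoint-based calibration of nonlinear stochastic differential equations. arXiv:2311.18422 (2023).

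\bibitem{Basu} {\sc Basu, U., Helden, L., and Kr\"uger, M.} Extrapolation to nonequilibrium from coarse-grained response theory. {\em Phys. Rev. Lett. 120} (2018), 180604.

\bibitem{Borinsky} {\sc Borinsky, M.} Generating asymptotics for factorially divergent sequences. {\em Electron. J. Combin. 25}, 4 (2018), P4.1.

\bibitem{Browning} {\sc Browning, A.~P., Warne, D.~J., Burrage, K., Baker, R.~E., and Simpson, M.~J.} Identifiability analysis for stochastic differential equation models in systems biology. {\em J. R. Soc. Interface 17} (2020), 20200652.

\bibitem{Champagnac} {\sc Champagnac, P., Bechinger, C., Caspers, J., Illien, P., Kr\"uger, M., and D\'emery, V.} Bath-modes quantitatively capture the nonlinear microrheology of micellar solutions. arXiv:2606.25628 (2026).

\bibitem{Daldrop} {\sc Daldrop, J.~O., Kowalik, B.~G., and Netz, R.~R.} External potential modifies friction of molecular solutes in water. {\em Phys. Rev. X 7} (2017), 041065.

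\bibitem{Eastham} {\sc Eastham, M.~S.~P.} {\em The spectral theory of periodic differential equations}. Scottish Academic Press, Edinburgh, 1973.

\bibitem{Feshbach} {\sc Feshbach, H.} A unified theory of nuclear reactions. II. {\em Ann. Phys. 19} (1962), 287--313.

\bibitem{Foss} {\sc Foss, S., Korshunov, D., and Zachary, S.} {\em An introduction to heavy-tailed and subexponential distributions}, second ed. Springer, New York, 2013.

\bibitem{Gassiat} {\sc Gassiat, \'E., Le Corff, S., and Leh\'ericy, L.} Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. arXiv:1902.01070 (2019).

\bibitem{Gross} {\sc Gross, R.} Brownian motion can feel the shape of a drum. arXiv:2011.14153 (2020).

\bibitem{Harris} {\sc Harris, J.} {\em Algebraic geometry: a first course}. Springer, New York, 1992.

\bibitem{Hasan} {\sc Hasan, A., Pereira, J.~M., Farsiu, S., and Tarokh, V.} Identifying latent stochastic differential equations. arXiv:2007.06075 (2020).

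\bibitem{JainTwo} {\sc Jain, R., Ginot, F., Berner, J., Bechinger, C., and Kr\"uger, M.} Two step micro-rheological behavior in a viscoelastic fluid. {\em J. Chem. Phys. 154} (2021), 184904.

\bibitem{JainMicro} {\sc Jain, R., Ginot, F., and Kr\"uger, M.} Micro-rheology of a particle in a nonlinear bath: Stochastic Prandtl--Tomlinson model. {\em Phys. Fluids 33} (2021), 103101.

\bibitem{Kubo} {\sc Kubo, R.} A stochastic theory of line shape. {\em Adv. Chem. Phys. 15} (1969), 101--127.

\bibitem{Lang} {\sc Lang, S.} {\em Introduction to complex hyperbolic spaces}. Springer, New York, 1987.

\bibitem{MBBK} {\sc M\"uller, B., Berner, J., Bechinger, C., and Kr\"uger, M.} Properties of a nonlinear bath: experiments, theory, and a stochastic Prandtl--Tomlinson model. {\em New J. Phys. 22} (2020), 023014.

\bibitem{MBSK} {\sc M\"uller, F., Basu, U., Sollich, P., and Kr\"uger, M.} Coarse-grained second order response theory. arXiv:2005.05169 (2020).

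\bibitem{Sontag} {\sc Sontag, E.~D.} For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. {\em J. Nonlinear Sci. 12} (2002), 553--583.

\bibitem{Zwanzig} {\sc Zwanzig, R.} Nonlinear generalized Langevin equations. {\em J. Stat. Phys. 9} (1973), 215--220.

\end{thebibliography}
\end{document}
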